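# A Short Proof of Consistency of Maximum Likelihood in Upgraded Mixture Models

Claude

*Autonomous unpublished manuscript*

A distribution $\eta$ is to be estimated from $n$ direct observations and $m$ observations from the mixture $\int p(x\mid z)\,d\eta(z)$, whose kernel is known. Van der Vaart and Wellner (1992) proved strong consistency of the maximum likelihood estimator on a locally compact, separable metric space, under continuity, measurability, and identifiability conditions. We derive their theorem from one elementary inequality, whose bound does not involve $n$, and the ordinary strong law of large numbers. The proof needs only upper semi-continuity in place of continuity, and gives convergence as $m\to\infty$ uniformly in $n$. We also reprove their existence theorem and correct their statement on sieves.

*Key words and phrases:* mixture model, maximum likelihood, consistency, direct and indirect observations.

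## 1. Introduction

The maximum likelihood estimator of an unknown distribution $\eta$ from a sample $Z_1,\dots,Z_n$ is the empirical distribution $\hat\eta_n=n^{-1}\sum_{j=1}^n\delta_{Z_j}$, and its consistency comes down to the law of large numbers. Now suppose that $m$ further draws from $\eta$ are seen only through a known kernel. They yield a second sample $X_1,\dots,X_m$, independent of the first, with density $p(x\mid\eta)$, where

$$p(x\mid\gamma)=\int p(x\mid z)\,d\gamma(z).$$

The likelihood of the combined data is

$$L(\gamma)=\prod_{i=1}^m p(X_i\mid\gamma)\prod_{j=1}^n\gamma\{Z_j\},$$

and a maximum likelihood estimator is any probability measure $\tilde\eta$ that maximizes $L$. There is in general no formula for $\tilde\eta$. Our aim is to show that its consistency still follows quickly from the law of large numbers.

The sample spaces of the $X_i$ and the $Z_j$ are $(\mathscr X,\mathscr A)$ and $(\mathscr Z,\mathscr C)$, and one-point subsets of $\mathscr Z$ are measurable. The kernel is jointly measurable, each $p(\cdot\mid z)$ is a probability density for a $\sigma$-finite measure $\mu$, and the mixture densities are finite. We take $m\ge1$ and $n\ge0$, and write $\mathscr H$ for the subprobability measures on $\mathscr Z$. By Tonelli's theorem,

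$$\int p(x\mid\gamma)\,d\mu(x)=\gamma(\mathscr Z)\le1,\qquad\gamma\in\mathscr H.\tag{1.1}$$

Early work on the model and its special cases includes Has'minskii and Ibragimov [6] and Vardi [13]. Van der Vaart and Wellner [12] established existence and consistency of $\tilde\eta$. Van der Vaart [11] went on to study its efficiency, and Bickel and Ritov [2] constructed efficient sieve estimators. The consistency proof in [12] is the only one we know for the general two-sample theorem. It extends the argument of Pfanzagl [9] for pure mixtures ($n=0$), of which streamlined one-sample versions are given by Chafaï and Concordet [3] and Chen [4]. In the extension, fixed $n$ and $n\to\infty$ are separate cases. In the latter case the summands of the log likelihood ratio change with $n$. They are controlled by Varadarajan's theorem, truncation, a finite covering, Hoeffding's inequality, and a modified Borel–Cantelli lemma.

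The proof below has one case and uses none of these five devices. We compare $\tilde\eta$ with $\hat\eta_{n+k}$, the empirical distribution of the direct sample extended by $k$ unobserved draws, and obtain

$$\sum_{i=1}^m\frac{p(X_i\mid\hat\eta_{n+k})}{p(X_i\mid\tilde\eta)}\le m+k.$$

We then bound the numerator from below by $\inf_{N\ge k}p(X_i\mid\hat\eta_N)$, after which $n$ plays no further part. These two steps are our contribution. The other ideas are known. Differentiating the likelihood and passing to a limit point of the estimators is the method used for particular one-sample models by Jewell [7] and Groeneboom and Wellner [5]. Suprema over small neighbourhoods go back to Wald [14]. Conditioning on the direct observations, and comparing with an empirical distribution, are taken from [12].

The main result is Theorem 3.1. Its proof does not depend on Section 2.

## 2. Existence and Support

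Here the data $x_1,\dots,x_m,z_1,\dots,z_n$ are held fixed. Let $\zeta_1,\dots,\zeta_d$ be the distinct values among the $z_j$, with multiplicities $n_1,\dots,n_d$. Put $u(z)=(p(x_1\mid z),\dots,p(x_m\mid z))$ and $u(\gamma)=\int u\,d\gamma$. Following the geometric approach of Lindsay [8], as adapted in [12], consider

$$V=\{\alpha u(z):0\le\alpha\le1,\ z\in\mathscr Z\},\qquad W=\{u(\gamma):\gamma\in\mathscr H\}.$$

**Theorem 2.1.** *If $W$ is compact, then there is a maximum likelihood estimator with at least $d$ and at most $m+d$ support points. Compactness of $V$ implies compactness of $W$.*

*Proof.* We first show that every $w\in W$ equals $u(\rho)$ for some $\rho\in\mathscr H$ carried by at most $m$ points. The argument is classical (cf. Richter [10]). The mean of an integrable random vector in $\mathbb R^m$ lies in the convex hull of its range. (Otherwise some hyperplane through the mean has the range on one side. The vector then lies in that hyperplane almost surely, and induction on the dimension applies.) Hence

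$$w=\sum_{l=1}^h c_lu(y_l),\qquad c_l>0,\quad\sum c_l\le1,$$

for suitable points $y_l$. Take $h\ge0$ minimal. If $h>m$, there is a nontrivial relation $\sum b_lu(y_l)=0$, and we may choose its sign so that $\sum b_l\ge0$. Replacing $c_l$ by $c_l-tb_l$, with $t=\min\{c_l/b_l:b_l>0\}$, gives a shorter representation. So $h\le m$. In particular $W$ consists of the convex combinations of $m$ points of $V$, and is compact if $V$ is.

For a probability vector $a=(a_0,\dots,a_d)$ and $w\in W$, define

$$F(a,w)=\prod_{i=1}^m\Big(a_0w_i+\sum_{l=1}^d a_lp(x_i\mid\zeta_l)\Big)\prod_{l=1}^d a_l^{n_l}.$$

If $\gamma=a_0\rho+\sum_{l\ge1}a_l\delta_{\zeta_l}$ with $\rho\in\mathscr H$, then $L(\gamma)\ge F(a,u(\rho))$. Every $\gamma\in\mathscr H$ has such a representation with equality, obtained by taking $a_l=\gamma\{\zeta_l\}$ for $l\ge1$. By compactness the continuous function $F$ attains its maximum at some $(a,w)$. Write $w=u(\rho)$ with $\rho$ carried by at most $m$ points. The corresponding $\gamma$ maximizes $L$ over $\mathscr H$ and has at most $m+d$ support points.

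If $L(\gamma)>0$, then $\gamma$ charges every $\zeta_l$. It also has mass one, since normalizing it would otherwise increase $L$. If $L(\gamma)=0$, then $L$ vanishes identically, and we take $\hat\eta_n$, or any point mass if $n=0$. ∎

This contains Theorem 2.1 of [12], where the lower bound $n$ must be read as $d$ if there are ties.

## 3. Consistency

From now on $\mathscr Z$ is a locally compact, separable metric space with its Borel $\sigma$-field. Write $\gamma_l\Rightarrow\gamma$ for vague convergence, that is, $\int f\,d\gamma_l\to\int f\,d\gamma$ for all continuous $f$ vanishing at infinity. We use the standard fact that $\mathscr H$ is compact and metrizable in this topology. When $\gamma_l$ and $\gamma$ are probability measures, vague and weak convergence agree. (See Bauer [1].)

There are three conditions. The first is that for every $\gamma\in\mathscr H$,

$$\limsup_{\gamma'\Rightarrow\gamma}p(x\mid\gamma')\le p(x\mid\gamma)\qquad\text{for $\mu$-almost all }x,\tag{3.1}$$

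with a null set that is allowed to vary with $\gamma$. The second is that for all sufficiently small open balls $B\subset\mathscr H$,

$$\bar p(x\mid B)=\sup_{\gamma\in B}p(x\mid\gamma)\quad\text{is measurable in }x.\tag{3.2}$$

The third is that the true $\eta$ is identifiable:

$$p(\cdot\mid\gamma)=p(\cdot\mid\eta)\ \ \mu\text{-almost everywhere only if }\gamma=\eta.\tag{3.3}$$

These are the conditions of [12], except that (3.1) asks for upper semi-continuity rather than continuity.

We regard the data as initial segments of two independent i.i.d. sequences $X_1,X_2,\dots$ and $Z_1,Z_2,\dots$. This is no restriction when $n$ is fixed, since the unobserved $Z_j$ can be adjoined on a product space.

**Theorem 3.1.** *Let $\mathscr Z$ be a locally compact, separable metric space, and assume* (3.1)–(3.3). *Then with probability one the following holds. Whenever $m_l\to\infty$, the $n_l\ge0$ are arbitrary, and $\tilde\eta_l$ is a maximum likelihood estimator for the sample sizes $(m_l,n_l)$, we have $\tilde\eta_l\Rightarrow\eta$.*

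Taking $n_l$ constant or $n_l\to\infty$ gives Theorem 3.1 of [12]. The proof rests on a deterministic inequality.

**Lemma 3.2.** *If $\tilde\eta$ maximizes $L$ and $L(\tilde\eta)>0$, then for every $k\ge1$,*

$$\sum_{i=1}^m\frac{p(X_i\mid\hat\eta_{n+k})}{p(X_i\mid\tilde\eta)}\le m+k.$$

*Proof.* Put $\nu=\hat\eta_{n+k}$, $r_i=p(X_i\mid\nu)/p(X_i\mid\tilde\eta)$, and $s_j=\nu\{Z_j\}/\tilde\eta\{Z_j\}$. On $0\le t\le1$ the polynomial

$$\frac{L((1-t)\tilde\eta+t\nu)}{L(\tilde\eta)}=\prod_{i=1}^m\big(1+t(r_i-1)\big)\prod_{j=1}^n\big(1+t(s_j-1)\big)$$

is largest at $t=0$. Its derivative there is therefore nonpositive, so $\sum r_i+\sum s_j\le m+n$. A value $z$ occurs at most $(n+k)\nu\{z\}$ times among $Z_1,\dots,Z_n$, whence

$$\sum_{j=1}^n\frac1{s_j}\le(n+k)\sum_z\tilde\eta\{z\}\le n+k.\tag{3.4}$$

Since $s_j+1/s_j\ge2$, we get $\sum s_j\ge n-k$, and so $\sum r_i\le m+k$. ∎

*Proof of Theorem 3.1.* Let $P$ be the law of $X_1$, let $\mathscr B$ be a countable base of $\mathscr H$ consisting of balls that satisfy (3.2), and put

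$$q_k(x)=\inf_{N\ge k}p(x\mid\hat\eta_N)=\inf_{N\ge k}\frac1N\sum_{j=1}^Np(x\mid Z_j).$$

With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, we have almost surely

$$\lim_{k\to\infty}q_k(x)=p(x\mid\eta)\qquad\text{for $P$-almost all }x,\tag{3.5}$$

$$\lim_{m\to\infty}\frac1m\sum_{i=1}^m\frac{q_k(X_i)}{\bar p(X_i\mid B)}=\int\frac{q_k(x)}{\bar p(x\mid B)}\,dP(x)\qquad\text{for all }k\ge1,\ B\in\mathscr B.\tag{3.6}$$

Both follow from Fubini's theorem and the strong law for nonnegative i.i.d. variables, whose mean may be infinite. For (3.5) apply the strong law with $x$ fixed. For each of the countably many statements in (3.6), apply it with $Z_1,Z_2,\dots$ fixed. Almost surely also $p(X_i\mid\eta)>0$ for all $i$. Then $L(\frac12\eta+\frac12\hat\eta_{n+1})>0$, so that Lemma 3.2 applies for all $m$ and $n$. Fix an outcome with these three properties.

As $\mathscr H$ is compact, it suffices to show that every limit point $\gamma$ of $(\tilde\eta_l)$ equals $\eta$. Pass to a subsequence with $\tilde\eta_l\Rightarrow\gamma$, and choose $B_k\in\mathscr B$ containing $\gamma$ with diameters tending to zero. For fixed $k$ and large $l$ we have $\tilde\eta_l\in B_k$, and the lemma gives

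$$\frac1{m_l}\sum_{i=1}^{m_l}\frac{q_k(X_i)}{\bar p(X_i\mid B_k)}\le1+\frac k{m_l}.$$

By (3.6), $\int q_k/\bar p(\cdot\mid B_k)\,dP\le1$. As $k\to\infty$, the integrand tends $P$-almost everywhere to $R=p(\cdot\mid\eta)/p(\cdot\mid\gamma)\in(0,\infty]$, by (3.5) and (3.1). Fatou's lemma and (1.1) give, respectively,

$$\int R\,dP\le1,\qquad\int\frac1R\,dP\le\int p(x\mid\gamma)\,d\mu(x)\le1.\tag{3.7}$$

But $R+1/R\ge2$, with equality only where $R=1$. Hence $R=1$ $P$-almost everywhere, and so $p(\cdot\mid\gamma)\ge p(\cdot\mid\eta)$ $\mu$-almost everywhere. By (1.1) the two functions are equal $\mu$-almost everywhere, and (3.3) yields $\gamma=\eta$. ∎

*Note.* The exceptional event does not depend on the sample sizes or on the choice of maximizers. Thus, almost surely, each neighbourhood of $\eta$ contains all maximum likelihood estimators for all $n\ge0$ once $m$ is large enough. No measurability of the estimators is needed.

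*Note.* Finiteness of the mixture densities is no additional restriction in this section. Since $\gamma/l\Rightarrow0$, condition (3.1) at the zero measure makes $p(x\mid\gamma)$ finite for all $\gamma$ outside a single $\mu$-null set.

In computations one often maximizes $L$ only approximately, and only over a sieve $\mathscr H_{m,n}\subset\mathscr H$. Theorem 3.2 of [12] asserts consistency as $m,n\to\infty$ whenever

$$L(\tilde\eta)\ge c\sup_{\gamma\in\mathscr H_{m,n}}L(\gamma)\tag{3.8}$$

for a fixed $c>0$, provided that the sieve contains $\hat\eta_n$ and does not depend on the $X_i$. Example 2 below shows that further hypotheses are needed. It is enough that the sieve be convex and contain $\tilde\eta$ as well as $\hat\eta_n$, and that $L(\tilde\eta)>0$. This follows from the next theorem, in which the derivative is replaced by a finite step, as in [9] and [12].

**Theorem 3.3.** *Under the conditions of Theorem 3.1, with probability one the following holds. Let $m_l\to\infty$, $n_l\to\infty$, and $c>0$, and let $L_l$ be the likelihood for the sample sizes $(m_l,n_l)$. If $\tilde\eta_l\in\mathscr H$ satisfy*

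$$L_l(\tilde\eta_l)>0\qquad\text{and}\qquad L_l(\tilde\eta_l)\ge c\,L_l\big(\tfrac12\tilde\eta_l+\tfrac12\hat\eta_{n_l}\big),$$

*then $\tilde\eta_l\Rightarrow\eta$.*

*Proof.* The function $\psi(t)=2\log((1+t)/2)$ is increasing, continuous, and bounded below on $[0,\infty]$. It satisfies $\psi(t)\ge\log t\ge1-1/t$, and the outer terms are equal only at $t=1$.

Define $r_i$ and $s_j$ as in Lemma 3.2, but with $\nu=\hat\eta_n$. The hypothesis says that $\sum\psi(r_i)+\sum\psi(s_j)\le-2\log c$. The count (3.4), now with $k=0$, gives $\sum\psi(s_j)\ge n-\sum1/s_j\ge0$. Thus $\sum\psi(r_i)\le-2\log c$.

Use this bound in place of the lemma in the proof of Theorem 3.1, and apply $\psi$ to the ratios in (3.6). The strong law and Fatou's lemma remain valid because $\psi$ is bounded below, and $q_k\le p(\cdot\mid\hat\eta_{n_l})$ as soon as $n_l\ge k$. In place of (3.7) we obtain

$$\int\psi(R)\,dP\le0\le\int\Big(1-\frac1R\Big)\,dP.$$

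So again $R=1$ $P$-almost everywhere, and $\gamma=\eta$. ∎

## 4. Examples

Theorems 2.1 and 3.1 apply wherever their counterparts in [12] do. We add one example to show that (3.1) is strictly weaker than the condition used there, and one concerning sieves.

**Example 1** (Uniform Errors on a Compact Set). Let $\mathscr X=\mathscr Z=\mathbb R$, let $\mu$ be Lebesgue measure, and let $C$ be compact with $\mu(C)>0$. Take $p(x\mid z)=1_C(x-z)/\mu(C)$, so that $p(x\mid\gamma)=\gamma(x-C)/\mu(C)$. Then a maximum likelihood estimator exists and is consistent for every $\eta$.

The map $z\mapsto u(z)$ takes finitely many values, so $V$ is compact. Since $1_C$ is a decreasing limit of continuous functions with compact support, $p(x\mid\gamma)$ is jointly upper semi-continuous in $(x,\gamma)$. This gives (3.1). It also shows that the supremum over a compact set of $\gamma$ is upper semi-continuous in $x$. An open ball in $\mathscr H$ is a countable union of compact sets, so (3.2) follows. The Fourier transform of $1_C$ is analytic and not identically zero, so its zeros are isolated. Equality of two mixture densities therefore forces equality of the Fourier transforms of the mixing measures, which is (3.3).

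Now suppose that $C$ is also nowhere dense. For each $x$, the measure $\eta$ is a vague limit of finitely supported measures that give no mass to $x-C$. Hence $\gamma\mapsto p(x\mid\gamma)$ is discontinuous at $\eta$ whenever $p(x\mid\eta)>0$. This kernel is covered neither by Theorem 3.1 of [12] nor by the relaxation noted after its proof, both of which require continuity at $\eta$ for almost all $x$.

**Example 2** (Inconsistent Sieves). In Example 1 take $C=[0,1]$, let $\eta$ be uniform on $[0,1]$, and let $m=n^7$. The mixture density $\gamma[x-1,x]$ is vaguely continuous at $\gamma$ unless $x$ or $x-1$ is an atom of $\gamma$. So the kernel satisfies all the conditions of [12].

Since $\Pr(X_1\le t)=t^2/2$ for $0\le t\le1$,

$$\Pr\Big(\min_{j\le n}Z_j\le n^{-3}\Big)\le n^{-2},\qquad\Pr\Big(\min_{i\le m}X_i>n^{-3}\Big)\le e^{-n/2}.$$

Both bounds are summable. Almost surely, therefore, $\min X_i<\min Z_j$ for all large $n$, and then $L$ vanishes at every measure carried by $\{Z_1,\dots,Z_n\}$.

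Consider first the sieve $\{\hat\eta_n,\gamma_n\}$, where $\gamma_n=(\hat\eta_n+\eta+\delta_0)/3$. Almost surely $L(\gamma_n)>0$, so $\gamma_n$ is eventually the unique maximizer over the sieve. It converges to $(2\eta+\delta_0)/3\ne\eta$.

Consider next the convex sieve of all probability measures on $\{Z_1,\dots,Z_n\}$. Eventually $L$ vanishes on it, so the inconsistent estimator $\delta_{Z_1}$ is a maximizer.

In both cases (3.8) holds with $c=1$ for all large $n$. Thus neither convexity nor positivity of the likelihood can simply be omitted from the sufficient condition stated before Theorem 3.3.
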